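\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}\newcommand{\cF}{\mathcal F}\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}\newcommand{\cR}{\mathcal R}
\newcommand{\PP}{\mathbb P}\newcommand{\VV}{\mathbb V}
\newcommand{\EE}{\mathbb E}\newcommand{\RR}{\mathbb R}
\newcommand{\btheta}{\bm\theta}\newcommand{\bphi}{\bm\phi}\newcommand{\bxi}{\bm\xi}
\newcommand{\ab}{\mathbf a}\newcommand{\ub}{\mathbf u}\newcommand{\vb}{\mathbf v}
\newcommand{\xb}{\mathbf x}\newcommand{\yb}{\mathbf y}\newcommand{\zb}{\mathbf z}
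\newcommand{\Ab}{\mathbf A}\newcommand{\Yb}{\mathbf Y}
\newcommand{\la}{\langle}\newcommand{\ra}{\rangle}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\Var}{\operatorname{Var}^*_T}
\newcommand{\bH}{\bar H}

\title{Variance-dependent Minimax Regret and the Cost of an Unknown Span\\ in Average-reward Linear Mixture MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the minimax regret of average-reward linear mixture Markov decision processes (MDPs) at every time horizon $T$. Let $d$ be the feature dimension, $H$ a bound on the span of the optimal bias $h^*$, and $\Var$ the cumulative one-step variance of $h^*$. We give an algorithm, UCRL2-MLE, with regret $\tilde O(d\sqrt{\Var}+d^2H)$. Its regret is $\tilde O(d\sqrt{HT})$ for all $d$, $H$ and $T$, whereas earlier bounds reach this rate only when $d\gtrsim H$ and $T\gtrsim d^3H^2$. Given no information about the span, the algorithm has regret $\tilde O(d\sqrt{(1+\spn(h^*))T}+d^2\spn(h^*)^2)$. We prove that both additive terms are necessary. The term $d^2H$ is incurred even when $\Var=0$, and the term $d^2\spn(h^*)^2$ is incurred by every algorithm that attains the optimal leading term without knowing the span.
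\end{abstract}

\section{INTRODUCTION}

In average-reward reinforcement learning (RL), an agent follows a single trajectory of an unknown Markov decision process (MDP) and is compared with the best long-run reward rate. There are no resets, so a mistake can take a long time to repair. The cost of repair is measured by the diameter $D$ or, more finely, by the span $\spn(h^*)\le D$ of the optimal bias function. When states and actions are numerous, one also needs a structural model. A standard choice is the linear mixture MDP, whose transition kernel is linear in an unknown $d$-dimensional vector.

For this model, Wu, Zhou and Gu \cite{wu} proved a regret lower bound $\Omega(d\sqrt{DT})$. They also showed that their algorithm UCRL2-VTR has regret
\begin{equation}\label{eq:old}
\tilde O\big(d\sqrt{HT}+H\sqrt{dT}+Hd^{7/4}T^{1/4}\big)
\end{equation}
with $H=D$. Chae, Hong, Zhang, Tewari and Lee \cite{chae} later obtained \eqref{eq:old} for any known $H\ge2\spn(h^*)$ with their algorithm UCLK-C. As far as we know, this is the best existing guarantee.

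It leaves three questions. First, the second term of \eqref{eq:old} exceeds the first at every $T$ when $H>d$, and the third exceeds the first until $T=d^3H^2$. What is the minimax regret in these regimes? Second, can the regret be smaller when the transitions have little variance? Third, what does it cost not to know the span?

\textbf{Main contribution.} We answer the three questions up to logarithmic factors.
\begin{itemize}
\item UCRL2-MLE has regret $\tilde O(d\sqrt{\Var}+d^2H)$, with no dependence on the norms of the features or of the parameter (Theorem~\ref{thm:upper}). The last two terms of \eqref{eq:old} can therefore be deleted.
\item With no knowledge of the span, its regret is $\tilde O(d\sqrt{(1+\spn(h^*))T}+d^2\spn(h^*)^2)$ (Corollary~\ref{cor:tuning}).
\item A new lower bound shows that both additive terms are optimal in $d$ and in the span (Theorem~\ref{thm:lower}). Moreover, for any algorithm, a single choice of $H$ makes UCRL2-MLE match that algorithm's worst-case regret at all span bounds above a constant simultaneously (Corollary~\ref{cor:pareto}).
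\end{itemize}

\textbf{Technical novelty.} The extra terms in \eqref{eq:old} come largely from estimating variances for use as regression weights. We use nested likelihood confidence sets, so weights appear only in the analysis, where they can involve the true variances. We end an episode once its confidence widths add up to more than the span of its value function. This charges the cost of changing policies to the estimation error.

The lower bound hides one action that succeeds with certainty in a random code. The agent needs order $d^2$ trials even to detect that this action exists, and each failed trial costs $H$. The agent must commit to a codeword before testing it, which makes the variance of $h^*$ exactly zero.

\textbf{Notation.} Vectors and matrices are bold, and $\|\xb\|_{\Ab}^2=\xb^\top\Ab\xb$. We write $\spn(f)=\max f-\min f$ and $x_+=\max\{x,0\}$. Logarithms are natural. The letter $C$ denotes an absolute constant that may change from line to line, and $\tilde O$ suppresses factors polylogarithmic in $T$ and $1/\delta$.

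\section{RELATED WORK}

\textbf{Average-reward tabular MDPs.} Jaksch et al.\ \cite{jaksch} introduced UCRL2 and extended value iteration. Bartlett and Tewari \cite{regal} and Fruit et al.\ \cite{scal} replaced the diameter by a known bound on the span, the latter by clipping value functions. Zhang and Ji \cite{ebf} attained the minimax rate for large $T$, and Boone and Zhang \cite{boone} did so tractably and without prior knowledge.

The closest tabular work is that of Zamir, Zurek and Chen \cite{zamir}. With $S$ states and $A$ actions, they prove a variance-dependent bound whose additive term is at most $\spn(h^*)S^2A$ when the span is known. For an unknown span they obtain the additive term $\spn(h^*)^2S^3A$ and a lower bound $\spn(h^*)^2SA$. Our statements are modelled on theirs. We also take from them the discount factor $1-1/T$, the clipping level proportional to $\sqrt T$, and the idea of confusing an MDP of small span with one of large span. Their results do not cover function approximation, and their upper and lower bounds differ by powers of $S$.

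\textbf{RL with linear function approximation.} Ayoub et al.\ \cite{ayoub} analyzed value-targeted regression for linear mixture MDPs, and Zhou et al.\ \cite{zgs} developed its variance-weighted form. For episodic problems, Zhou and Gu \cite{home} used weights that combine variance and uncertainty. Zhao et al.\ \cite{zhao} obtained regret $\tilde O(d\sqrt{\operatorname{Var}^*_K}+d^2)$ over $K$ episodes of total reward at most one. Our weights follow the idea of \cite{home}. As in \cite{zhao,zamir}, we split the variance into a part due to the optimal value and a remainder. In the average-reward setting, He et al.\ \cite{loop} treat general function classes, and our planning routine is a variant of the clipped discounted iteration of \cite{hong,chae}.

\textbf{Likelihood methods.} Optimism over a likelihood confidence set is a standard design \cite{omle}. Wang et al.\ \cite{mbrl} showed that it gives second-order episodic bounds without variance estimation, using an inequality from \cite{distrl}. Their bounds involve the return variances of the policies played, a bracketing number, and an eluder dimension of Hellinger distances. Our Lemma~\ref{lem:hell} is a version of that inequality. In place of bracketing we use the shrinking argument of Blum and Kalai \cite{blum}.

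\textbf{Testing in linear bandits.} Our lower bound rests on the difficulty of testing the optimal value of a linear bandit. Lower bounds for estimating this value adaptively appear in the recent preprint \cite{value}. We need a particular version, with binary outcomes and a noiseless best arm. We prove it by combining soft covering \cite{cuff} with online gradient descent \cite{zinkevich}. Regret of order $\sqrt n$ for linear prediction under logarithmic loss, which is what the descent step provides, is known from \cite{rs}.

\section{PRELIMINARIES}

An MDP has finite state and action spaces $\cS$ and $\cA$, a known reward $r:\cS\times\cA\to[0,1]$, and an unknown kernel $\PP$. For $F:\cS\to\RR$, let $[\PP F](s,a)$ and $[\VV F](s,a)$ be the mean and variance of $F(s')$ under $s'\sim\PP(\cdot|s,a)$. We assume that the Bellman equation
\begin{equation}\label{eq:bellman}
\rho^*+h^*(s)=\max_{a\in\cA}\big\{r(s,a)+[\PP h^*](s,a)\big\},\qquad s\in\cS,
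\end{equation}
has a solution, as it does in every weakly communicating MDP. We fix any solution. The number $\rho^*\in[0,1]$ is the optimal average reward. Along a trajectory started at an arbitrary state $s_1$, define
\[
\Reg(T)=\sum_{t=1}^T\big(\rho^*-r(s_t,a_t)\big),\qquad \Var=\sum_{t=1}^T[\VV h^*](s_t,a_t).
\]
Note that $\Reg(T)\le T$ always. The diameter $D$ is the maximum, over $s\ne s'$, of the least expected time in which a policy reaches $s'$ from $s$. We allow $D=\infty$.

\begin{definition}
The MDP is a \emph{linear mixture MDP} of dimension $d$ if $\PP(s'|s,a)=\la\bphi(s'|s,a),\btheta^*\ra$ for known vectors $\bphi(s'|s,a)\in\RR^d$ and an unknown $\btheta^*\in\RR^d$.
\end{definition}

Put $\PP_{\btheta}(s'|s,a)=\la\bphi(s'|s,a),\btheta\ra$ and $\bphi_F(s,a)=\sum_{s'}\bphi(s'|s,a)F(s')$, so that $[\PP_{\btheta}F]=\la\bphi_F,\btheta\ra$. The papers \cite{wu,chae} also assume that the MDP is \emph{$B$-bounded}: $\|\btheta^*\|_2\le B$, and $\|\bphi_F(s,a)\|_2\le1$ whenever $0\le F\le1$. Our upper bounds do not need this. Our hard instances satisfy it.

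After an orthogonal projection, we may assume that $\btheta^*$ lies in the linear span of the features. Let $\cB$ be the set of $\btheta$ in that subspace for which $\PP_{\btheta}$ is a transition kernel. The map $\btheta\mapsto\PP_{\btheta}$ is injective on the subspace, so $\cB$ is a compact convex polytope containing $\btheta^*$.

\section{ALGORITHMS}

Algorithm~\ref{alg:main} runs in episodes and calls Algorithm~\ref{alg:evi} to plan. Given $T\ge2$ and $\delta\in(0,1)$, set
\begin{equation}\label{eq:params}
\beta=2d\log T+2+\log(4/\delta),\qquad \Lambda=d\beta\log T=\tilde O(d^2).
\end{equation}

\begin{algorithm}[ht]
\caption{UCRL2-MLE}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$, confidence $\delta$, clipping level $H\in[1,\infty]$
\STATE $\cC_0\leftarrow\cB$, $k\leftarrow0$, $t\leftarrow1$
\WHILE{$t\le T$}
\STATE $k\leftarrow k+1$, $t_k\leftarrow t$, and define $\cC_k$ by \eqref{eq:conf}
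\STATE $(w_k,\pi_k)\leftarrow\mathrm{CEVI}(\cC_k,H)$
\REPEAT
\STATE Play $a_t=\pi_k(s_t)$ and observe $s_{t+1}$
\STATE Compute the width $b_t\leftarrow\max_{\btheta,\btheta'\in\cC_k}\la\bphi_{w_k}(s_t,a_t),\btheta-\btheta'\ra$
\STATE $t\leftarrow t+1$
\UNTIL{$\sum_{i=t_k}^{t-1}b_i>\spn(w_k)$ or $t>T$}
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Clipped Extended Value Iteration (CEVI)}\label{alg:evi}
\begin{algorithmic}[1]
\REQUIRE Nonempty compact set $\cC\subseteq\cB$, clipping level $H$
\STATE $\gamma\leftarrow1-1/T$, $I\leftarrow\lceil T\log T\rceil$, $u^{(0)}\leftarrow0$
\STATE For $i=0,\dots,I-1$, set $u^{(i+1)}\leftarrow\Pi\cL u^{(i)}$, with $\cL$ and $\Pi$ as in \eqref{eq:ops}
\STATE Return $w=u^{(I)}-\min u^{(I)}$ and a policy $\pi$ attaining the maximum in $\cL u^{(I)}$
\end{algorithmic}
\end{algorithm}

\textbf{Construction of $\cC_k$.} Let $L_t(\btheta)=\prod_{i<t}\PP_{\btheta}(s_{i+1}|s_i,a_i)$. We keep the surviving parameters whose likelihood is nearly maximal:
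\begin{equation}\label{eq:conf}
\cC_k=\Big\{\btheta\in\cC_{k-1}:\ L_{t_k}(\btheta)\ge e^{-2\beta}\max_{\btheta'\in\cC_{k-1}}L_{t_k}(\btheta')\Big\}.
\end{equation}
These sets are nonempty and compact. They are convex because $L_t$ is log-concave on $\cB$. Since they are nested, a width $b_t$ remains a valid error bound for all parameters used after time $t$.

\textbf{Planning.} The two operators in Algorithm~\ref{alg:evi} are
\begin{equation}\label{eq:ops}
(\cL u)(s)=\max_{a}\Big\{r(s,a)+\gamma\max_{\btheta\in\cC}[\PP_{\btheta}u](s,a)\Big\},\qquad
(\Pi u)(s)=\min\{u(s),\ \min u+H\}.
\end{equation}
For $H=\infty$ there is no clipping.

\textbf{When to switch.} Abandoning the value function $w_k$ costs at most $\spn(w_k)$ in the regret decomposition. The algorithm switches only after the widths in the episode have exceeded this amount. Conversely, these widths sum to at most $2\spn(w_k)$, so little is lost by not updating $\cC_k$ during the episode.

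\textbf{Computation.} The algorithm solves $\mathrm{poly}(|\cS|,|\cA|,T)$ convex programs in $d$ variables. As in \cite{wu,chae}, we treat optimization over the confidence set as exact. Our sets have more constraints than theirs, and we may plan more often, so we claim no computational improvement.

\section{MAIN RESULTS}

\begin{theorem}\label{thm:upper}
Let $T\ge2$, $\delta\in(0,1)$ and $H\in[1,\infty]$. Suppose that $\spn(h^*)\le H$ and that $\bH=\max\{1,\min\{H,D\}\}$ is finite. With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies both
\begin{align}
\Reg(T)&\le C\big(\sqrt{\Lambda\Var}+\Lambda\bH\big)=\tilde O\big(d\sqrt{\Var}+d^2\bH\big),\label{eq:main1}\\
\Reg(T)&\le C\big(\sqrt{\Lambda\rho^*\spn(h^*)T}+\Lambda\bH\big).\label{eq:main2}
\end{align}
\end{theorem}

The input $H$ enters only the additive term. Three ways of choosing it give the following bounds.

\begin{corollary}\label{cor:tuning}
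Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] If $\max\{1,\spn(h^*)\}\le H<\infty$, then $\Reg(T)\le C\sqrt{\Lambda HT}=\tilde O(d\sqrt{HT})$.
\item[(ii)] If $H=\infty$ and $1\le D<\infty$, then $\Reg(T)\le C\sqrt{\Lambda DT}=\tilde O(d\sqrt{DT})$.
\item[(iii)] If $H=\max\{1,\sqrt{T/\Lambda}\}$, then whatever the span,
\[
\Reg(T)\le C\sqrt{\Lambda(1+\spn(h^*))T}+\Lambda\spn(h^*)^2 .
\]
\end{enumerate}
\end{corollary}

\textbf{Comparison with UCRL2-VTR and UCLK-C.} Parts (i) and (ii) retain only the first term of \eqref{eq:old}. When $H>d$, they improve on \eqref{eq:old} by a factor of order at least $\sqrt{H/d}$, up to logarithms, however large $T$ is. If $h^*$ has no variance, as in a deterministic MDP, then \eqref{eq:main1} is polylogarithmic in $T$, while \eqref{eq:old} grows as $\sqrt T$. Finally, UCLK-C needs a bound on the span and pays for a loose bound in its leading term. Part (iii) needs no such bound.

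The next theorem shows that the additive terms cannot be improved. The algorithm in it may be randomized, and may know $T$ and both families.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c\in(0,1)$ with the following property. For all integers $d\ge2$ and $H\ge8$, there are finite families $\cM_0$ and $\cM_1$ of $\sqrt2$-bounded linear mixture MDPs of dimension $d$ and diameter at most $H+1$. All their members share the same states, actions, rewards, features and initial state. In $\cM_0$ we have $\spn(h^*)\le2$. In $\cM_1$ we have $\spn(h^*)=H$ and $[\VV h^*]\equiv0$. For every $T\ge1$ and every algorithm:
\begin{enumerate}
\item[(i)] $\max_{\cM_1}\EE[\Reg(T)]\ge c\min\{T,d^2H\}$;
\item[(ii)] if $\max_{\cM_0}\EE[\Reg(T)]\le c\,d^2H$, then $\max_{\cM_1}\EE[\Reg(T)]\ge c\,T$.
\end{enumerate}
\end{theorem}

Part (i), Theorem~\ref{thm:upper} and the lower bound of \cite{wu} together determine the minimax regret.

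\begin{corollary}\label{cor:minimax}
Let $d,T\ge2$, $H\ge9$ and $0\le V\le HT$. Consider the linear mixture MDPs of dimension $d$ with $\spn(h^*)\le H$ in which $\Var\le V$ on every trajectory. Their minimax expected regret lies between $R/C$ and $CR\log^2T$, where
\[
R=\min\{T,\ d\sqrt V+d^2H\}.
\]
The same holds if the condition $\spn(h^*)\le H$ is replaced by $D\le H$.
\end{corollary}

\begin{remark}[The term $d^2\spn(h^*)^2$ is necessary]
Suppose that, for each $T$, an algorithm has expected regret at most $\alpha_T\big(d\sqrt{(1+\spn(h^*))T}+f(d,\spn(h^*))\big)$ on all linear mixture MDPs. Here $\alpha_T\ge1$ is polylogarithmic in $T$, and $f$ is nondecreasing in its second argument. Fix $d$ and let $T$ be large. The regret is at most $2\alpha_Td\sqrt T$ when $\spn(h^*)\le2$. So Theorem~\ref{thm:lower}(ii) applies with $H=\lceil2\alpha_T\sqrt T/(cd)\rceil$ and gives
\[
cT\le\alpha_Td\sqrt{(1+H)T}+\alpha_Tf(d,H).
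\]
The first term on the right is $o(T)$. Hence $f(d,H)=\Omega(T/\alpha_T)=\Omega(d^2H^2/\alpha_T^3)$, which matches Corollary~\ref{cor:tuning}(iii).
\end{remark}

An algorithm might instead accept more regret at small spans in exchange for less at large spans. The clipping level captures every such trade-off. Fix $d$ and $T$, and let $\cR_A(\sigma)$ be the supremum of the expected regret of an algorithm $A$ over linear mixture MDPs of dimension $d$ with $\spn(h^*)\le\sigma$.

\begin{corollary}\label{cor:pareto}
Let $d,T\ge2$. For every algorithm $A$ there is an $H$ such that Algorithm~\ref{alg:main} with inputs $(T,1/T,H)$, denoted by $A_H$, satisfies
\[
\cR_{A_H}(\sigma)\le C\log^2(T)\,\cR_A(\sigma)\qquad\text{for all }\sigma\ge9 .
\]
\end{corollary}

\section{CONCLUSION AND FUTURE WORK}

Up to logarithmic factors, we have identified the minimax regret of average-reward linear mixture MDPs as a function of dimension, span, variance and horizon, together with the cost of not knowing the span. The exact logarithmic factors remain open. Our hard instances have exponentially many states in $d$, so they do not close the gaps in $S$ left by \cite{zamir} for tabular MDPs. For the same reason, an additive term below $d^2H$ may be possible when the state space is small.

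\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Let $K$ be the number of episodes and $k(t)$ the episode containing step $t$. Write $z_t=(s_t,a_t)$, and let $\cF_t$ be the $\sigma$-field generated by $z_1,\dots,z_t$. Normalize $h^*$ so that $\max h^*=0$. Put
\[
W=\sum_{t=1}^Tb_t,\qquad \Sigma=\sum_{t=1}^T[\VV w_{k(t)}](z_t),\qquad \iota=\log(4T/\delta).
\]
Then $2\le\iota\le\beta\le2\Lambda$. For $\btheta\in\cB$, define the squared Hellinger distance
\[
g_t(\btheta)=1-\sum_{s'}\sqrt{\PP_{\btheta}(s'|z_t)\,\PP(s'|z_t)} .
\]

The first lemma describes the confidence sets.

\begin{lemma}\label{lem:conf}
There is an event $\mathcal E_0$ of probability at least $1-\delta/4$ on which, for every $k\le K$, we have $\btheta^*\in\cC_k$ and $\sum_{i<t_k}g_i(\btheta)\le2\beta$ for all $\btheta\in\cC_k$.
\end{lemma}
\begin{proof}See Section~\ref{sec:conf}.\end{proof}

The second shows that planning is optimistic.

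\begin{lemma}\label{lem:plan}
Under the assumptions of Theorem~\ref{thm:upper}, $\spn(h^*)\le\bH$. If $\btheta^*\in\cC$, then the output of Algorithm~\ref{alg:evi} satisfies $0\le w\le\spn(w)\le\bH$ and
\[
\rho^*+w(s)\le r(s,\pi(s))+\max_{\btheta\in\cC}[\PP_{\btheta}w](s,\pi(s))+2\bH/T\qquad\text{for all }s.
\]
\end{lemma}
\begin{proof}See Section~\ref{sec:plan}.\end{proof}

The third bounds the total width in terms of the true variances.

\begin{lemma}\label{lem:width}
On $\mathcal E_0$, we have $W^2\le544\,\Lambda\,(\Sigma+\bH W+\bH^2)$.
\end{lemma}
\begin{proof}See Section~\ref{sec:width}.\end{proof}

We also need Freedman's inequality and a total variance bound.

\begin{lemma}[Freedman's inequality; see \cite{bey}]\label{lem:freedman}
Let $X_t$ be $\cF_{t+1}$-measurable with $\EE[X_t|\cF_t]=0$ and $|X_t|\le G$. Fix $0<\eta\le1/G$. With probability at least $1-\delta'$,
\[
\sum_{t=1}^TX_t\le\eta\sum_{t=1}^T\EE[X_t^2|\cF_t]+\frac{\log(1/\delta')}{\eta}.
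\]
\end{lemma}

\begin{lemma}\label{lem:tv}
Let $F_t:\cS\to[0,G]$ be $\cF_t$-measurable for $t\le T$, and let $F_{T+1}=0$. Put
\[
J_1=\sum_{t=1}^T\big(F_t(s_{t+1})-F_{t+1}(s_{t+1})\big)_+,\qquad
J_2=\sum_{t=1}^T\big(F_t(s_t)-[\PP F_t](z_t)\big)_+ .
\]
With probability at least $1-\delta'$, we have $\sum_{t=1}^T[\VV F_t](z_t)\le4G(J_1+J_2)+16G^2\log(1/\delta')$.
\end{lemma}
\begin{proof}See Section~\ref{sec:tv}.\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\chi_t$ be the indicator of the event $\btheta^*\in\cC_{k(t)}$. It is $\cF_t$-measurable, and $0\le\chi_tw_{k(t)}\le\bH$ by Lemma~\ref{lem:plan}. We work on the intersection of $\mathcal E_0$ with the following three events, each of probability at least $1-\delta/4$:
\begin{itemize}
\item $\mathcal E_1$: the conclusion of Lemma~\ref{lem:tv} for $F_t=\chi_t(w_{k(t)}-h^*)$, $G=2\bH$ and $\delta'=\delta/4$;
\item $\mathcal E_2$: the conclusion of Lemma~\ref{lem:tv} for $F_t=-h^*$, $G=\spn(h^*)$ and $\delta'=\delta/4$;
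\item $\mathcal E_3$: the conclusion of Lemma~\ref{lem:freedman} for $X_t=\chi_t\big([\PP w_{k(t)}](z_t)-w_{k(t)}(s_{t+1})\big)$ and $\delta'=\delta/(4T)$, simultaneously for $\eta=2^{-j}/\bH$ with $j=0,\dots,T-1$.
\end{itemize}
On $\mathcal E_0$, all $\chi_t$ equal one.

\emph{Regret decomposition.} For $t$ in episode $k$, Lemma~\ref{lem:plan} and the definition of $b_t$ give
\begin{equation}\label{eq:step}
\rho^*-r(z_t)\le[\PP w_k](z_t)-w_k(s_t)+b_t+2\bH/T .
\end{equation}
The switching rule gives
\begin{equation}\label{eq:switch}
\sum_{k<K}\spn(w_k)\le W .
\end{equation}
Within episode $k$, the terms $w_k(s_{t+1})-w_k(s_t)$ telescope to at most $\spn(w_k)$. Summing \eqref{eq:step} therefore yields $\Reg(T)\le2W+3\bH+\sum_tX_t$.

The conditional variances of the $X_t$ sum to $\Sigma\le T\bH^2$. If $\Sigma\le\bH^2\iota$, then $j=0$ in $\mathcal E_3$ gives $\sum_tX_t\le2\bH\iota$. Otherwise $\eta^*=\sqrt{\iota/\Sigma}$ lies in $[1/(\bH\sqrt T),1/\bH]$. Some grid point then lies in $[\eta^*/2,\eta^*]$, and it gives $\sum_tX_t\le3\sqrt{\Sigma\iota}$. In both cases,
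\begin{equation}\label{eq:reg}
\Reg(T)\le2W+3\sqrt{\Sigma\iota}+4\bH\iota .
\end{equation}

\emph{Bounding $\Sigma$.} Let $F_t=w_{k(t)}-h^*$. By \eqref{eq:bellman},
\begin{equation}\label{eq:super}
[\PP h^*](z_t)-h^*(s_t)\le\rho^*-r(z_t).
\end{equation}
Together with \eqref{eq:step}, this gives $F_t(s_t)-[\PP F_t](z_t)\le b_t+2\bH/T$. Hence $J_2\le W+2\bH$.

Only the last step of an episode contributes to $J_1$. For $k<K$ the contribution is at most $\max_s(w_k(s)-w_{k+1}(s))_+\le\spn(w_k)$, and at $t=T$ it is at most $2\bH$. So $J_1\le W+2\bH$ by \eqref{eq:switch}. Since $\iota\ge2$, the event $\mathcal E_1$ gives $\sum_t[\VV F_t](z_t)\le16\bH W+80\bH^2\iota$. Using $\VV w_{k(t)}\le2\VV h^*+2\VV F_t$, we obtain
\begin{equation}\label{eq:sigma}
\Sigma\le2\Var+32\bH W+160\bH^2\iota .
\end{equation}

\emph{Bounding $W$.} Lemma~\ref{lem:width} and \eqref{eq:sigma} give
\[
W^2\le544\Lambda\big(2\Var+33\bH W+161\bH^2\iota\big).
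\]
For $p,q\ge0$, the inequality $W^2\le pW+q$ implies $W\le p+\sqrt q$. As $\iota\le2\Lambda$, we get $W\le C(\sqrt{\Lambda\Var}+\Lambda\bH)$. By \eqref{eq:sigma} and the AM--GM inequality, $\sqrt{\Sigma\iota}\le C(\sqrt{\iota\Var}+W+\bH\iota)$. Substituting both bounds into \eqref{eq:reg} proves \eqref{eq:main1}.

\emph{Bounding $\Var$.} For $F_t=-h^*$ we have $J_1\le\spn(h^*)$, and $J_2\le\rho^*T$ by \eqref{eq:super}. The event $\mathcal E_2$ thus gives $\Var\le4\rho^*\spn(h^*)T+18\bH^2\iota$. Inserting this into \eqref{eq:main1} proves \eqref{eq:main2}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\subsection{Construction of the Hard Instances}

We begin with a query game. Let $\ub_1,\dots,\ub_N$ and $\vb_1,\dots,\vb_N$ lie in the unit ball of $\RR^m$, and let one of them, $\bxi$, be hidden. A \emph{strategy} makes $n$ queries $\ab_t\in\{\ub_1,\dots,\ub_N\}$. Each query is a function of the earlier answers and of an independent random seed. The answer $o_t\in\{-1,1\}$ has conditional mean $\la\ab_t,\bxi\ra$. Let $\mathsf P_1$ be the joint law of the seed, queries and answers when $\bxi=\ub_i$ for a uniformly random $i$. Define $\mathsf P_0$ in the same way with $\bxi=\vb_i$.

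\begin{lemma}\label{lem:code}
There is an absolute constant $c_0\in(0,1]$ such that, for every $m\ge1$, one can choose $N\ge1$, the vectors, and an integer $n\ge0$ with $n+1\ge c_0m^2$ so that:
\begin{enumerate}
\item[(a)] $\|\ub_i\|_2=1$ for all $i$, $|\la\ub_i,\ub_j\ra|\le1/2$ for $i\ne j$, and $|\la\ub_i,\vb_j\ra|\le1/2$ for all $i,j$;
\item[(b)] $\mathsf P_1(E)\ge\mathsf P_0(E)-1/14$ for every strategy and every event $E$ determined by the seed, queries and answers.
\end{enumerate}
\end{lemma}
\begin{proof}See Section~\ref{sec:code}.\end{proof}

Apply the lemma with $m=d-1$, so that $n+1\ge c_0d^2/4$. The MDP $M_{\bxi}$ has states $x_0,\dots,x_{H-1}$ and $y_1,\dots,y_N$, actions $0,1,\dots,N$, and initial state $x_0$. There are three kinds of steps.
\begin{itemize}
\item \emph{Rest.} In any state, action $0$ earns $1/2$ and leads to $x_0$.
\item \emph{Travel.} In state $x_l$, an action $i\ge1$ earns $0$. It leads to $x_{l+1}$ if $l<H-1$, and to $y_i$ if $l=H-1$.
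\item \emph{Probe.} In state $y_j$, every action $i\ge1$ earns $1$. The agent stays at $y_j$ with probability $p_j=(1+\la\ub_j,\bxi\ra)/2$. Otherwise the probe \emph{fails} and the agent moves to $x_0$.
\end{itemize}
Let $\cM_1=\{M_{\ub_i}\}_{i\le N}$ and $\cM_0=\{M_{\vb_i}\}_{i\le N}$. Any state can be reached by one rest and at most $H$ travel steps, so the diameter is at most $H+1$.

\emph{Features.} Take $\btheta^*=(\bxi,1)$. For $i\ge1$, set
\[
\bphi(y_j|y_j,i)=\tfrac12(\ub_j,1),\qquad \bphi(x_0|y_j,i)=\tfrac12(-\ub_j,1).
\]
Give each rest or travel transition the feature $(\mathbf 0,1)$, and all other triples the zero vector. For $0\le F\le1$, a probe has $\|\bphi_F\|_2^2=(F(y_j)^2+F(x_0)^2)/2\le1$, and the other steps also have $\|\bphi_F\|_2\le1$. Thus $M_{\bxi}$ is $\sqrt2$-bounded.

\emph{Bias in $\cM_1$.} If $\bxi=\ub_i$, then $p_i=1$. Equation \eqref{eq:bellman} is solved by
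\[
\rho^*=1,\qquad h^*(x_l)=l,\qquad h^*(y_i)=H,\qquad h^*(y_j)=0\quad(j\ne i).
\]
Indeed, action $i$ attains the value $1+h^*(s)$ in every state $s$, and no action exceeds it. The span is $H$. The only random transitions are the probes at $y_j$ with $j\ne i$, and both of their outcomes have bias $0$. Hence $[\VV h^*]\equiv0$.

\emph{Bias in $\cM_0$.} If $\bxi=\vb_i$, then all $p_j\le3/4$. Equation \eqref{eq:bellman} is solved by
\[
\rho^*=\frac12,\qquad h^*(y_j)=\frac1{2(1-p_j)}\le2,\qquad h^*(x_l)=\Big(\max_jh^*(y_j)-\frac{H-l}2\Big)_+ .
\]
Indeed, $h^*(x_0)=0$, so resting has value $1/2$. A probe has value $1+p_jh^*(y_j)=1/2+h^*(y_j)$. At $x_l$, the equation says that $h^*(x_l)=(h'-1/2)_+$, where $h'$ is the largest bias reachable in one travel step, and the formula satisfies this. The span is at most $2$.

\subsection{Proof of the Two Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
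Set $c=c_0/448$. Let $Q$ be the number of probes and $U$ the number of travel steps among the first $T$ steps. The total reward is $(T+Q-U)/2$, and $Q+U\le T$. Therefore
\begin{align}
\text{in }\cM_1:&\quad\Reg(T)=\frac{T-Q+U}2\ge\max\Big\{U,\frac{T-Q}2\Big\}\ge0,\label{eq:r1}\\
\text{in }\cM_0:&\quad\Reg(T)=\frac{U-Q}2.\label{eq:r0}
\end{align}
At the start, and after each failure, at least $H$ travel steps are needed before the next probe.

An algorithm defines a strategy as follows. Simulate the algorithm, and resolve each probe at $y_j$ by querying $\ub_j$, with the answer $-1$ meaning failure. Stop when $T$ steps have elapsed or when probe number $n+1$ is requested. Spend any unused queries on $\ub_1$. The event $\{Q\le n\}$ is determined by the seed and the answers. We couple the game with the full run of the algorithm, so that the first $\min\{Q,n\}$ answers are the outcomes of its first probes. Let $\mathsf E_1$ and $\mathsf E_0$ denote expectation under a uniformly random member of $\cM_1$ and of $\cM_0$, respectively.

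\emph{Part (i).} Put $n'=\min\{n,\lfloor T/2\rfloor\}$. Let $E$ be the event that at least $n'/8$ of the first $n'$ answers equal $-1$. Under $\mathsf P_0$, the expected number of $+1$ answers among them is at most $3n'/4$. Markov's inequality gives $\mathsf P_0(E)\ge1/7$, which also holds trivially if $n'=0$. By Lemma~\ref{lem:code}, $\mathsf P_1(E)\ge1/14$.

Suppose that $E$ occurs in a member of $\cM_1$. If $Q\le n'$, then the regret is at least $T/4$ by \eqref{eq:r1}. If $Q>n'$, then some probe follows at least $n'/8$ failures. In that case the regret is at least $U\ge H(1+n'/8)\ge H(n'+1)/8$. Since $H(\lfloor T/2\rfloor+1)\ge T$, the regret in both cases is at least $\min\{T,H(n+1)\}/8$. It is nonnegative outside $E$, so
\begin{equation}\label{eq:parti}
\mathsf E_1[\Reg(T)]\ge\frac{\min\{T,H(n+1)\}}{112}\ge c\min\{T,d^2H\}.
\end{equation}

\emph{Part (ii).} If $T<2n$, then \eqref{eq:parti} already gives $\mathsf E_1[\Reg(T)]\ge T/112$. So assume $T\ge2n$. In $\cM_0$, each probe fails with conditional probability at least $1/4$. Also, $U$ is at least $H$ times the number of failures. Thus $\mathsf E_0U\ge(H/4)\mathsf E_0Q$. By \eqref{eq:r0} and $H\ge8$,
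\[
\frac H{16}\,\mathsf E_0Q\le\frac12\Big(\frac H4-1\Big)\mathsf E_0Q\le\mathsf E_0[\Reg(T)]\le cd^2H\le\frac{H(n+1)}{32}.
\]
Markov's inequality gives $\mathsf P_0(Q\le n)\ge1/2$, and Lemma~\ref{lem:code} gives $\mathsf P_1(Q\le n)\ge3/7$. On this event the regret in $\cM_1$ is at least $T/4$ by \eqref{eq:r1}. Hence $\mathsf E_1[\Reg(T)]\ge3T/28\ge cT$.
\end{proof}

\section{Proof of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:tuning}]
For (i) and (ii), combine \eqref{eq:main2} with $\Reg(T)\le T$, $\spn(h^*)\le\bH$ and $\min\{T,\Lambda\bH\}\le\sqrt{\Lambda\bH T}$.

For (iii), if $T\le\Lambda$ then $\Reg(T)\le T\le\sqrt{\Lambda T}$. Otherwise $H=\sqrt{T/\Lambda}$. If $\spn(h^*)\le H$, apply \eqref{eq:main2} and $\Lambda\bH\le\sqrt{\Lambda T}$. If $\spn(h^*)>H$, then $\Reg(T)\le T<\Lambda\spn(h^*)^2$.
\end{proof}

We use the lower bound of Wu, Zhou and Gu in the following form.

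\begin{lemma}[{\cite[Section 5 and Appendix C]{wu}}]\label{lem:wu}
There are absolute constants $c_1>0$ and $C_1\ge1$ such that the following holds for $d\ge2$, $D\ge9$ and $T\ge C_1d^2D$. Every algorithm has expected regret at least $c_1d\sqrt{DT}$ on some two-state linear mixture MDP of dimension $d$ and diameter $D$ in which each step changes the state with probability at most $2/D$.
\end{lemma}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For the upper bound, use $\Reg(T)\le T$ and \eqref{eq:main1} with $\delta=1/T$. Then $\Lambda\le Cd^2\log^2T$, and the failure event adds at most $1$ to the expectation.

For the lower bound, we use only MDPs of diameter at most $H$. By Lemma~\ref{lem:diam} below, they also have $\spn(h^*)\le H$. Theorem~\ref{thm:lower}(i), applied with $\lfloor H\rfloor-1$, gives regret at least $(c/2)\min\{T,d^2H\}$ with $\Var=0$. This suffices if $T<C_1d^2H$ or $V=0$.

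Otherwise, take the MDPs of Lemma~\ref{lem:wu} with $D=H$ and multiply their rewards by $\lambda=\sqrt{V/(2HT)}\le1$. The bias span becomes at most $\lambda H$. Each one-step variance of the bias is then at most $(2/H)(\lambda H)^2=V/T$. The regret bound becomes $\lambda c_1d\sqrt{HT}=c_1d\sqrt{V/2}$. The larger of the two lower bounds is at least $R/C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pareto}]
Let $H=\max\{8,\lceil\cR_A(2)/(cd^2)\rceil\}$. Theorem~\ref{thm:lower}(ii) gives $\cR_A(\sigma)\ge cT$ for all $\sigma\ge H$. This proves the claim for such $\sigma$, because $\cR_{A_H}(\sigma)\le T$.

Now let $9\le\sigma<H$. We have $d^2H\le8d^2+\cR_A(2)/c\le d^2\sigma+\cR_A(\sigma)/c$. By \eqref{eq:main2} and $\Reg(T)\le T$,
\[
\cR_{A_H}(\sigma)\le C\log^2(T)\Big(\min\{T,\ d\sqrt{\sigma T}+d^2\sigma\}+\cR_A(\sigma)\Big).
\]
Corollary~\ref{cor:minimax}, with span bound $\sigma$ and $V=\sigma T$, shows that the minimum is at most $C\cR_A(\sigma)$.
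\end{proof}

\section{Proof of Supporting Lemmas}

\subsection{Proof of Lemma \ref{lem:conf}}\label{sec:conf}

\begin{proof}
For $\btheta\in\cB$, define
\[
Z_t(\btheta)=\sqrt{L_t(\btheta)/L_t(\btheta^*)}\,\exp\Big(\sum_{i<t}g_i(\btheta)\Big).
\]
The denominator is almost surely positive. Given $\cF_t$, the factor that takes $Z_t$ to $Z_{t+1}$ has mean $(1-g_t)e^{g_t}\le1$. So $Z_t(\btheta)$ is a nonnegative supermartingale with $Z_1=1$.

Let $\mu$ be the uniform probability measure on $\cB$ within its affine hull. By Ville's maximal inequality, with probability at least $1-\delta/4$ we have $\int Z_t\,d\mu\le4/\delta$ for all $t\le T$. Call this event $\mathcal E_0$.

Fix $\btheta\in\cB$ and put $\alpha=T^{-2}$. The set $(1-\alpha)\btheta+\alpha\cB$ lies in $\cB$ and has $\mu$-measure at least $\alpha^d$. Each point $\btheta'=(1-\alpha)\btheta+\alpha\btheta''$ of this set satisfies, entrywise,
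\[
\PP_{\btheta'}\ge(1-\alpha)\PP_{\btheta},\qquad \sqrt{\PP_{\btheta'}}\le\sqrt{\PP_{\btheta}}+\sqrt{\alpha\PP_{\btheta''}} .
\]
The second inequality and Cauchy--Schwarz give $g_i(\btheta')\ge g_i(\btheta)-1/T$. Hence
\[
Z_t(\btheta')\ge(1-T^{-2})^{T/2}e^{-1}Z_t(\btheta)\ge e^{-2}Z_t(\btheta).
\]
Integrating over $\btheta'$ shows that, on $\mathcal E_0$,
\begin{equation}\label{eq:unif}
Z_t(\btheta)\le4e^2T^{2d}/\delta=e^\beta\qquad\text{for all }\btheta\in\cB\text{ and }t\le T.
\end{equation}

Since $g_i\ge0$, this gives $L_t(\btheta)\le e^{2\beta}L_t(\btheta^*)$. By induction on $k$, we get $\btheta^*\in\cC_k$. Consequently every $\btheta\in\cC_k$ has $L_{t_k}(\btheta)\ge e^{-2\beta}L_{t_k}(\btheta^*)$. Then \eqref{eq:unif} yields $\sum_{i<t_k}g_i(\btheta)\le2\beta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:plan}}\label{sec:plan}

We first record a standard fact (compare \cite{jaksch,regal}).

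\begin{lemma}\label{lem:diam}
If $f(s)\ge[\PP f](s,a)-1$ for all $(s,a)$, then $\spn(f)\le D$. In particular, $\spn(h^*)\le D$.
\end{lemma}
\begin{proof}
Assume $D<\infty$. Start at $s$ and follow a policy that reaches $s'\ne s$ in expected time at most $D$. The process $f(s_t)-t$ is a supermartingale with bounded increments, so optional stopping gives $f(s)\ge f(s')-D$. The function $h^*$ satisfies the hypothesis by \eqref{eq:bellman}, since $r\ge0$ and $\rho^*\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
Lemma~\ref{lem:diam} and $\spn(h^*)\le H$ give $\spn(h^*)\le\bH$. Both $\cL$ and $\Pi$ are monotone, and $\cL(u+x)=\cL u+\gamma x$ for constants $x$. Moreover $\Pi u\le u$, with equality when $\spn(u)\le H$. Write $\Gamma_i=\sum_{j<i}\gamma^j$.

\emph{Span.} If $H<D$, clipping ensures $\spn(w)\le H=\bH$. If $D\le H$, consider the unclipped iterates $\bar u^{(i)}=\cL^i0$. By induction, $\bar u^{(i)}\le\Gamma_i$ and $\bar u^{(i+1)}\le\bar u^{(i)}+\gamma^i$. Since $\btheta^*\in\cC$, for every $(s,a)$ we have
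\[
\bar u^{(i)}(s)\ge\gamma[\PP\bar u^{(i)}](s,a)-\gamma^i\ge[\PP\bar u^{(i)}](s,a)-(1-\gamma)\Gamma_i-\gamma^i=[\PP\bar u^{(i)}](s,a)-1 .
\]
By Lemma~\ref{lem:diam}, $\spn(\bar u^{(i)})\le D$. So clipping is never active, and $\spn(w)\le D\le\bH$.

\emph{Optimism.} We claim that $u^{(i)}\ge h^*+\rho^*\Gamma_i$. This holds for $i=0$ because $h^*\le0$. If it holds for $i$, then $\btheta^*\in\cC$ and $\gamma h^*\ge h^*$ give
\[
\cL u^{(i)}\ge\max_a\{r+\PP h^*\}+\gamma\rho^*\Gamma_i=h^*+\rho^*\Gamma_{i+1}.
\]
The right side has span at most $H$, so the inequality is preserved by $\Pi$. This proves the claim. Write $u=u^{(I)}$. As $\gamma^I\le1/T$, we obtain
\begin{equation}\label{eq:gain}
(1-\gamma)u\ge\rho^*(1-\gamma^I)-\spn(h^*)/T\ge\rho^*-2\bH/T .
\end{equation}

Since $u^{(1)}\ge0=u^{(0)}$, the iterates increase, and so $u\le\Pi\cL u\le\cL u$. Fix $s$, let $a=\pi(s)$, and let $\btheta$ attain the inner maximum in $(\cL u)(s)$. By \eqref{eq:gain},
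\[
u(s)\le r(s,a)+\gamma[\PP_{\btheta}u](s,a)\le r(s,a)+[\PP_{\btheta}u](s,a)-\rho^*+2\bH/T .
\]
Subtracting $\min u$ from both sides completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:width}}\label{sec:width}

We need two auxiliary lemmas. The second is a form of the elliptical potential lemma \cite{oful} that involves no norm.

\begin{lemma}\label{lem:hell}
Let $p,q$ be distributions on $\cS$, and put $g=1-\sum_s\sqrt{p(s)q(s)}$. Let $f$ have span at most $G$ and variance $\sigma^2$ under $q$. Then $\Delta=|\EE_pf-\EE_qf|$ satisfies $\Delta^2\le8g(\sigma^2+G\Delta)$.
\end{lemma}
\begin{proof}
Center $f$ so that $\EE_qf=0$, which gives $|f|\le G$. We have
\[
p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2,\qquad \sum_s\big(\sqrt{p(s)}-\sqrt{q(s)}\big)^2=2g.
\]
By Cauchy--Schwarz, $\Delta\le2\sigma\sqrt{2g}+2Gg$. Multiply by $\Delta$ and use $2\sigma\sqrt{2g}\,\Delta\le\Delta^2/2+4\sigma^2g$.
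\end{proof}

\begin{lemma}\label{lem:ell}
Let $T\ge2$, $\kappa\ge1$, and $\xb_t,\yb_t\in\RR^d$ for $t\le T$. Suppose that $\sum_{i\le t}\la\xb_i,\yb_t\ra^2\le\kappa$ for all $t$, and that $\la\xb_i,\yb_t\ra^2\le T$ for all $i$ and $t$. Then $\sum_t\la\xb_t,\yb_t\ra^2\le8\kappa d\log T$.
\end{lemma}
\begin{proof}
By projecting onto the span of the $\yb_t$, we may assume that $\Yb=\sum_t\yb_t\yb_t^\top$ is invertible. Put $\Ab_t=\kappa\Yb^{-1}+\sum_{i\le t}\xb_i\xb_i^\top$. Since $\yb_t^\top\Yb^{-1}\yb_t\le1$, we have $\|\yb_t\|_{\Ab_t}^2\le2\kappa$. Therefore
\[
\la\xb_t,\yb_t\ra^2\le2\kappa\|\xb_t\|^2_{\Ab_t^{-1}}=2\kappa\Big(1-\frac{\det\Ab_{t-1}}{\det\Ab_t}\Big)\le2\kappa\log\frac{\det\Ab_t}{\det\Ab_{t-1}} .
\]
The positive semidefinite matrix $\Ab_0^{-1/2}(\Ab_T-\Ab_0)\Ab_0^{-1/2}$ has trace $\kappa^{-1}\sum_{i,t}\la\xb_i,\yb_t\ra^2\le T^3$. Hence $\det\Ab_T/\det\Ab_0\le(1+T^3)^d\le T^{4d}$. Summing over $t$ gives the result.
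\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
On $\mathcal E_0$ we have $b_t\le\spn(w_{k(t)})\le\bH$. Define
\[
\nu_t=[\VV w_{k(t)}](z_t)+\bH b_t+\bH^2/T,\qquad \xb_t=\bphi_{w_{k(t)}}(z_t)/\sqrt{\nu_t}.
\]
One of the two parameters attaining $b_t$, say $\btheta_t\in\cC_{k(t)}$, satisfies $|\la\bphi_{w_{k(t)}}(z_t),\btheta_t-\btheta^*\ra|\ge b_t/2$. Put $\yb_t=\btheta_t-\btheta^*$. Since $\PP_{\btheta_t}$ and $\PP$ are kernels, $\la\xb_i,\yb_t\ra^2\le\bH^2/\nu_i\le T$ for all $i$ and $t$.

Fix $t$ in episode $k$, and let $i\le t$. By nesting, both $\btheta_t$ and $\btheta^*$ lie in $\cC_{k(i)}$, so
\[
|\la\bphi_{w_{k(i)}}(z_i),\yb_t\ra|\le b_i .
\]
For $i<t_k$, this bound and Lemma~\ref{lem:hell} give $\la\xb_i,\yb_t\ra^2\le8g_i(\btheta_t)$. These terms sum to at most $16\beta$ by Lemma~\ref{lem:conf}.

For $t_k\le i\le t$, we use $\la\xb_i,\yb_t\ra^2\le b_i^2/\nu_i\le b_i/\bH$. The episode had not ended before step $t$, so $\sum_{i=t_k}^tb_i\le\spn(w_k)+b_t\le2\bH$. These terms therefore sum to at most $2$.

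Thus Lemma~\ref{lem:ell} applies with $\kappa=17\beta$, and
\[
\sum_t\frac{b_t^2}{\nu_t}\le4\sum_t\la\xb_t,\yb_t\ra^2\le544\,d\beta\log T=544\Lambda .
\]
By Cauchy--Schwarz, $W^2\le544\Lambda\sum_t\nu_t=544\Lambda(\Sigma+\bH W+\bH^2)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tv}}\label{sec:tv}

\begin{proof}
The case $G=0$ is trivial. Let $\Sigma_F=\sum_t[\VV F_t](z_t)$. As in the total variance argument of \cite{wu}, write $\Sigma_F=I_1+I_2+I_3$, where
\begin{align*}
I_1&=\sum_t\big([\PP F_t^2](z_t)-F_t(s_{t+1})^2\big),\\
I_2&=\sum_t\big(F_t(s_{t+1})^2-F_t(s_t)^2\big),\\
I_3&=\sum_t\big(F_t(s_t)^2-[\PP F_t](z_t)^2\big).
\end{align*}
For $x,y\in[0,G]$ we have $x^2-y^2\le2G(x-y)_+$. This gives $I_3\le2GJ_2$. After shifting an index, it also gives
\[
I_2\le\sum_t\big(F_t(s_{t+1})^2-F_{t+1}(s_{t+1})^2\big)\le2GJ_1 .
\]
The terms of $I_1$ are martingale differences bounded by $G^2$. Squaring is $2G$-Lipschitz on $[0,G]$, so their conditional variances sum to at most $4G^2\Sigma_F$. Lemma~\ref{lem:freedman} with $\eta=1/(8G^2)$ gives $I_1\le\Sigma_F/2+8G^2\log(1/\delta')$ with probability at least $1-\delta'$. Adding the three bounds and rearranging proves the lemma.
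\end{proof}

\subsection{Proof of Lemma \ref{lem:code}}\label{sec:code}

\begin{proof}
Let $m_0\ge160$ be an absolute constant, fixed below, and put $c_0=m_0^{-2}$. For $m<m_0$, take $n=0$, $N=1$, any unit vector $\ub_1$, and $\vb_1=\mathbf 0$. For $m\ge m_0$, take
\[
n=\lfloor(m/160)^2\rfloor,\qquad N=\lceil e^{m/20}\rceil,\qquad \mathcal X=\{-m^{-1/2},m^{-1/2}\}^m .
\]
In both cases $n+1\ge c_0m^2$. Only the second case needs an argument.

A \emph{transcript} is a sequence $\tau=(\ab_t,o_t)_{t\le n}\in(\mathcal X\times\{-1,1\})^n$. Given $\tau$, let $\mathcal K_t=\{\zb\in\RR^m:|\la\ab_t,\zb\ra|\le1/2\}$, and define the truncated likelihood
\[
\ell_\tau(\bxi)=\mathbf 1\Big\{\bxi\in\bigcap_{t\le n}\mathcal K_t\Big\}\prod_{t=1}^n\frac{1+o_t\la\ab_t,\bxi\ra}2,\qquad\bxi\in\mathcal X .
\]

\emph{Step 1: a dominating distribution.} Let $f_t(\zb)=-\log(1+o_t\la\ab_t,\zb\ra)$. On $\mathcal K_t$, this function is convex and its gradient has norm at most $2$. Set $\eta=1/(2\sqrt n)$ and $\zb_1=\mathbf 0$. Let $\zb_t'$ be the Euclidean projection of $\zb_t$ onto $\mathcal K_t$, and let $\zb_{t+1}=\zb_t'-\eta\nabla f_t(\zb_t')$. For $\bxi\in\mathcal X\cap\bigcap_t\mathcal K_t$,
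\[
\|\zb_{t+1}-\bxi\|_2^2\le\|\zb_t-\bxi\|_2^2-2\eta\big(f_t(\zb_t')-f_t(\bxi)\big)+4\eta^2 .
\]
Summing gives $\sum_t\big(f_t(\zb_t')-f_t(\bxi)\big)\le1/(2\eta)+2\eta n=2\sqrt n\le m/80$. Hence $q_\tau=\prod_t\frac12(1+o_t\la\ab_t,\zb_t'\ra)>0$ satisfies
\begin{equation}\label{eq:dom}
0\le\ell_\tau(\bxi)\le e^{m/80}q_\tau\qquad\text{for all }\bxi\in\mathcal X .
\end{equation}
The point $\zb_t'$ depends only on $\ab_1,o_1,\dots,\ab_{t-1},o_{t-1},\ab_t$. So for any deterministic strategy with queries in $\mathcal X$, the numbers $q_\tau$ sum to one over its $2^n$ transcripts.

\emph{Step 2: a random code.} Draw the $2N$ vectors $\ub_i,\vb_i$ independently and uniformly from $\mathcal X$. By Hoeffding's inequality and a union bound, (a) fails with probability at most $4N^2e^{-m/8}\le16e^{-m/40}$.

Fix a transcript $\tau$. The variables $(\ell_\tau(\vb_i)-\ell_\tau(\ub_i))/q_\tau$ for $i\le N$ are independent and centered. By \eqref{eq:dom}, they are bounded in absolute value by $e^{m/80}$. Hoeffding's inequality shows that
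\begin{equation}\label{eq:cover}
\frac1N\sum_i\ell_\tau(\ub_i)\ge\frac1N\sum_i\ell_\tau(\vb_i)-\frac{q_\tau}{14}
\end{equation}
fails with probability at most $\exp(-Ne^{-m/40}/392)\le\exp(-e^{m/40}/392)$. The set of transcripts does not depend on the code and has $2^{(m+1)n}\le e^{m^3}$ elements. Choose $m_0$ so that
\[
16e^{-m/40}+\exp\big(m^3-e^{m/40}/392\big)<1\qquad\text{for all }m\ge m_0 .
\]
Then some choice of the vectors satisfies both (a) and \eqref{eq:cover} for all transcripts. Fix this choice.

\emph{Step 3: adaptive strategies.} Consider a deterministic strategy and one of its transcripts $\tau$. Its queries are among the $\ub_j$, so by (a) the indicator in $\ell_\tau(\vb_i)$ equals one. Thus $\mathsf P_0(\tau)=N^{-1}\sum_i\ell_\tau(\vb_i)$. Truncation can only decrease a likelihood, so $\mathsf P_1(\tau)\ge N^{-1}\sum_i\ell_\tau(\ub_i)$. Summing \eqref{eq:cover} over the transcripts of the strategy that belong to $E$ proves (b) for deterministic strategies. The general case follows by conditioning on the seed.
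\end{proof}

\end{document}
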